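\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Gaussian matrix channels with product correlations:\\
a short proof of the large-$n$ mean and variance of the mutual information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the channel $Y=HX+Z$, where $H$ is an $m\times n$ complex Gaussian matrix with $E[H_{ik}H^*_{jl}]=\frac1nC_{ij}D_{kl}$. Sengupta and Mitra used replicas to find the large-$n$ mean and variance of $f(H)=\log\det(1+PH^\dagger SH)$. We give a short proof of their formulae, with a known correction of a factor $2$ in the variance. For fixed $P$, bounded $m/n$, and bounded spectra of $S^{1/2}CS^{1/2}$ and $D$, we obtain the mean, the variance and the centred moment generating function with error $O(1/n)$. The proof rests on two exact identities for a block determinant and a Gronwall estimate for six real quantities. For the mean, the variance and the characteristic function, the spectra may also be unbounded, provided that each has sum $O(n)$ and contains of order $n$ eigenvalues bounded away from zero.
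\end{abstract}

\section{Introduction}

The mutual information of a large random matrix channel has a mean of order $n$ and fluctuations of order one. The replica method gives both in a few lines, but rigorous derivations have been much longer. Here we obtain them by switching on the randomness gradually, while switching off two scalar fields that stand in for it.

The channel is
\begin{equation}
Y_i=\sum_{j=1}^nH_{ij}X_j+Z_i,\qquad i=1,\dots,m,
\end{equation}
with white complex Gaussian noise $Z$ of unit variance. The entries of $H$ are jointly Gaussian, centred and circularly symmetric, with
\begin{equation}
E[H_{ik}H^*_{jl}]=\frac1nC_{ij}D_{kl}.
\end{equation}
The matrices $C$ and $D$ are Hermitian and non-negative definite. We keep the scaling and notation of Sengupta and Mitra \cite{SM}. For a power $P>0$ and a non-negative definite $m\times m$ matrix $S$, the quantity of interest is
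\begin{equation}
f(H)=\log\det(1+PH^\dagger SH).
\end{equation}
Log-determinants of this form give the mutual information for Gaussian inputs when the receiver knows the channel \cite{Tel}. The main result of \cite{SM}, in its Section 3 and Appendix B, is a pair of formulae for the mean and variance of $f(H)$ with general $C,D$. That result is our subject. We do not discuss the exact finite-$n$ formulae or the unknown channels also treated there.

The replica calculation was developed further in \cite{MSS}. The closest rigorous work is that of Hachem, Khorunzhiy, Loubaton, Najim and Pastur \cite{HKLNP}. For bounded spectra with normalised traces bounded below, they prove the formula for the mean with error $O(1/n)$, and a central limit theorem. Using integration by parts and the Poincar\'e--Nash inequality, they approximate the resolvent by an intermediate deterministic system. They compare that system with the saddle point equations (their Theorem 3), and then derive further variance bounds and approximations for traces containing one or two resolvents (their Proposition 4). Variance profiles are treated in \cite{HLN}. More recent work extends the mean to general Gaussian correlations by the tools of \cite{HKLNP}, see \cite{Zh}, and treats real non-Gaussian entries taking the Gaussian case as known \cite{LLP}.

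Our proof needs no intermediate system, no stability analysis of the saddle point equations, and no separate calculation for two resolvents. We add two scalars $a,b$ to the block determinant used in \cite{SM}, and call its logarithm $F$. The Laplacian of $F$ in the matrix entries is then $F_aF_b$, and its squared gradient is $F_{ab}$. So the drift that determines the mean and the noise that determines the variance are both derivatives of $F$ itself. Differentiating one equation twice controls them together.

The general ideas behind this are borrowed. Interpolating between a random interaction and scalar fields, and reading the result as a Hamilton--Jacobi equation, is due to Guerra \cite{Gue}; see also \cite{Mou}. Hamilton--Jacobi equations for limiting log-determinants appear in \cite{GNT,Hall}, and stochastic equations for a regularised determinant at finite size in \cite{EKY}. Following resolvents along characteristics is an established technique, see for example \cite{vSW}. Gaussian fluctuations were obtained by running the disorder as a Brownian motion in \cite{CN} for a spin glass and in \cite{CD,Gui} for random matrices. Our contribution is the closed system of Appendix B and the short proof it gives, together with the extension in Appendix C.

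Section 2 states the result and Section 3 specialises it to uncorrelated entries. For bounded spectra the whole proof is in Appendices A and B.

\section{Receiver knows the channel: large matrices with correlated entries}

Put $w=P^{-1/2}$. Let $\xi_1,\dots,\xi_m$ be the eigenvalues of $S^{1/2}CS^{1/2}$, and $\eta_1,\dots,\eta_n$ those of $D$. We assume that neither matrix is zero, since otherwise $f=0$. The saddle point equations
\begin{equation}\label{saddle}
r=\frac1n\sum_{j=1}^n\frac{\eta_j}{w+\eta_jq},\qquad
q=\frac1n\sum_{i=1}^m\frac{\xi_i}{w+\xi_ir}
\end{equation}
have exactly one positive solution (Appendix A). Define
\begin{equation}
\gamma=\frac1n\sum_{i=1}^m\Big(\frac{\xi_i}{w+\xi_ir}\Big)^2,\qquad
\tilde\gamma=\frac1n\sum_{j=1}^n\Big(\frac{\eta_j}{w+\eta_jq}\Big)^2,\qquad
g=\gamma\tilde\gamma,
\end{equation}
and
\begin{align}
\cC&=\sum_{i=1}^m\log(w+\xi_ir)+\sum_{j=1}^n\log(w+\eta_jq)-nqr-(m+n)\log w,\\
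\cV&=-\log(1-g).
\end{align}

\medskip\noindent{\bf Theorem.} {\it Let $\kappa\ge1$ and $m\le\kappa n$. Assume one of the following.
\begin{itemize}
\item[\rm(i)] All $\xi_i$ and $\eta_j$ are at most $\kappa w$.
\item[\rm(ii)] The sums $\sum_i\xi_i$ and $\sum_j\eta_j$ are at most $\kappa wn$. At least $n/\kappa$ of the $\xi_i$, and at least $n/\kappa$ of the $\eta_j$, are $\ge w/\kappa$.
\end{itemize}
Then $g<1$, and there is a constant $K$ depending only on $\kappa$ such that
\begin{equation}\label{meanvar}
\big|E[f(H)]-\cC\big|\le\frac Kn,\qquad \big|\Var[f(H)]-\cV\big|\le\frac Kn.
\end{equation}
Moreover, for each $A>0$ there is a constant $K_A$, depending only on $\kappa$ and $A$, such that
\begin{equation}\label{mgf}
\Big|E\big[e^{\alpha(f(H)-\cC)}\big]-e^{\alpha^2\cV/2}\Big|\le\frac{K_A}n,\qquad|\alpha|\le A.
\end{equation}
Here $\alpha$ is any complex number in case {\rm(i)}, and is purely imaginary in case {\rm(ii)}.}

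\medskip
The variance is printed in \cite{SM} as $-2\log|1-g|$. The factor $2$ is an error. The value proved here agrees with \cite{MSS,HKLNP}.

By the Cauchy--Schwarz inequality, $\cV\ge g\ge(n/m)(qr)^2$. The numbers $q,r$ are bounded away from zero in case (ii). The same is true in case (i) if $\sum\xi_i$ and $\sum\eta_j$ are at least $wn/\kappa$. In both situations, \eqref{mgf} and L\'evy's continuity theorem show that $(f(H)-\cC)/\sqrt{\cV}$ tends in law to a standard Gaussian. Thus Theorems 1 and 2 of \cite{HKLNP} are included.

Case (ii) is a quantitative form of the proviso in \cite{SM} that enough eigenvalues stay nonzero. It allows individual eigenvalues of order $n$. The proviso cannot be dropped from (ii). Take $m=n$, $P=1$, and both spectra equal to $(n,0,\dots,0)$. Then $f=\log(1+n|z|^2)$ with $z$ a standard complex Gaussian, so $E[f]=\log n-0.577\ldots+o(1)$. On the other hand $q=r$ and $r+nr^2=1$, so $\cC=\log n-1+o(1)$.

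\section{Receiver knows the channel: large matrices with uncorrelated entries}

Let $C,D,S$ be identity matrices, and put $\beta=m/n$ and $s=qr$. Equations \eqref{saddle} become $wr=1-s$ and $wq=\beta-s$. Hence $s$ is the smaller root of $P(1-s)(\beta-s)=s$, and
\begin{equation}
\cC=-m\log(1-s/\beta)-n\log(1-s)-ns,\qquad \cV=-\log(1-s^2/\beta).
\end{equation}
For fixed $P$ and bounded $\beta$, these give the mean and variance up to $O(1/n)$.

If $\beta>1$ and $P\to\infty$, then $s\to1$ and $\cV\to\log\frac{\beta}{\beta-1}$. This is the value found from the Selberg integral in Section 2.1 of \cite{SM}, where the two limits are taken in the other order. It gives an independent check on the removal of the factor $2$.

\section{Appendix A}

Here we normalise the problem and solve the saddle point equations. From now on, $K$ denotes positive constants depending only on $\kappa$.

The matrix $\sqrt P\,S^{1/2}H$ has the same form as $H$, with correlation matrices $S^{1/2}CS^{1/2}/w$ and $D/w$. Replacing $(\xi,\eta,w)$ by $(\xi/w,\eta/w,1)$ leaves $q,r,\gamma,\tilde\gamma,\cC$ and the hypotheses unchanged. By unitary invariance we may therefore assume
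\[
w=1,\quad S=1,\quad C=\operatorname{diag}(\xi_i),\quad D=\operatorname{diag}(\eta_j),\quad H=C^{1/2}WD^{1/2},
\]
where $W$ has independent circular Gaussian entries of variance $1/n$.

The second equation in \eqref{saddle} says that $qr=s(r)$, where $s(r)=\frac1n\sum_i\xi_ir/(1+\xi_ir)$ increases from $s(0)=0$. The first equation then reads
\[
1=\frac1n\sum_j\frac{\eta_j}{r+\eta_js(r)}.
\]
The right side is continuous and decreases strictly from $\infty$ to $0$. So there is exactly one positive solution.

Comparing the sums term by term gives $r\gamma\le q$ and $q\tilde\gamma\le r$. In case (i) we have $r\le\kappa$ and $q\le\kappa^2$. Hence $\xi_ir/(1+\xi_ir)\le\kappa^2/(1+\kappa^2)$, which improves the first comparison to $r\gamma\le q\kappa^2/(1+\kappa^2)$. Thus $g\le\kappa^2/(1+\kappa^2)$. Since also $\gamma\le\kappa^3$ and $\tilde\gamma\le\kappa^2$,
\begin{equation}\label{det}
\gamma,\quad\tilde\gamma,\quad(1-g)^{-1}\ \le\ K.
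\end{equation}

\section{Appendix B}

This appendix proves the theorem in case (i).

\subsection{Two identities}

For $a,b\ge0$ and a complex $m\times n$ matrix $W$, set
\[
\Sigma=\begin{pmatrix}C&0\\0&D\end{pmatrix},\qquad
N=\begin{pmatrix}a&W\\-W^\dagger&b\end{pmatrix},\qquad
M=1+\Sigma^{1/2}N\Sigma^{1/2},
\]
and define
\[
F(a,b,W)=\log\det M,\qquad G=\Sigma^{1/2}M^{-1}\Sigma^{1/2}.
\]
With $H=C^{1/2}WD^{1/2}$, the Schur complement formula gives
\[
\det M=\det(1+aC)\,\det\big(1+bD+H^\dagger(1+aC)^{-1}H\big).
\]
So $F$ is real and smooth, and $F(0,0,W)=f(H)$. The Hermitian part of $M$ is at least $1$. Therefore $\|M^{-1}\|\le1$ and
\begin{equation}\label{Gbound}
\|G\|\le\|\Sigma\|\le\kappa.
\end{equation}

Write $\partial_{ij}=\partial/\partial W_{ij}$, $\bar\partial_{ij}=\partial/\partial\overline{W}_{ij}$ and $j'=m+j$. Subscripts $a,b$ denote derivatives, and $i,j$ range over $1,\dots,m$ and $1,\dots,n$. From $dF=\Tr(G\,dN)$ and $dG=-G\,dN\,G$ we read off
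\[
F_a=\sum_iG_{ii},\qquad F_b=\sum_jG_{j'j'},\qquad F_{ab}=-\sum_{i,j}G_{ij'}G_{j'i},
\]
\[
\partial_{ij}F=G_{j'i},\qquad\bar\partial_{ij}F=-G_{ij'},\qquad\partial_{ij}\bar\partial_{ij}F=G_{ii}G_{j'j'}.
\]
This proves the two identities
\begin{equation}\label{two}
\sum_{i,j}\partial_{ij}\bar\partial_{ij}F=F_aF_b,\qquad\sum_{i,j}|\partial_{ij}F|^2=F_{ab}.
\end{equation}

Let a superscript $(k)$ denote any derivative of order $k$ in $(a,b)$. The rule for $dG$ gives $\|G^{(k)}\|\le k!\,\|G\|^{k+1}$. Now $F_a$ and $F_b$ are sums of diagonal entries of $G$, and the $\partial_{ij}F$ are distinct entries of $G$. Hence, for $k=0,1,2$,
\begin{equation}\label{crude}
|F^{(k+1)}|\le Kn\|G\|^{k+1},\qquad\sum_{i,j}|\partial_{ij}F^{(k)}|^2\le Kn\|G\|^{2k+2}.
\end{equation}

\subsection{The interpolation}

For $0\le t\le1$, let $W_t$ have independent circular Gaussian entries of variance $t/n$. For a function $u(t,a,b,W)$, put
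\[
\av u_t=E\big[u\big(t,(1-t)r,(1-t)q,W_t\big)\big].
\]
The Gaussian density solves the heat equation, so
\begin{equation}\label{heat}
\frac d{dt}\av u_t=\av{\cL u}_t,\qquad
\cL=\partial_t-r\partial_a-q\partial_b+\frac1n\sum_{i,j}\partial_{ij}\bar\partial_{ij}.
\end{equation}
This holds whenever $u$ and its derivatives grow at most polynomially in $W$. All functions used below do so, because for fixed $n$ the function $F$ grows logarithmically and has bounded derivatives. For real functions $u=(u_1,\dots,u_p)$ and a smooth function $\varphi$, the chain rule is
\begin{equation}\label{chain}
\cL\varphi(u)=\sum_k\varphi_k(u)\,\cL u_k+\frac1n\sum_{k,l}\varphi_{kl}(u)\sum_{i,j}\partial_{ij}u_k\,\bar\partial_{ij}u_l.
\end{equation}

We centre $F$ by setting
\[
U=F-n\big[qa+rb-(1-t)qr\big]-\cC.
\]
Then $U_a=F_a-nq$ and $U_b=F_b-nr$, and \eqref{two} becomes
\begin{equation}\label{main}
\boxed{\ \cL U=\frac1nU_aU_b,\qquad\sum_{i,j}|\partial_{ij}U|^2=U_{ab}.\ }
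\end{equation}
At the end of the path, where $t=1$ and $a=b=0$, we have $U=f(H)-\cC$. The path starts at $(t,a,b,W)=(0,r,q,0)$. Since $F(a,b,0)=\sum_i\log(1+a\xi_i)+\sum_j\log(1+b\eta_j)$, the definition of $\cC$ and equations \eqref{saddle} give, at the starting point,
\begin{equation}\label{start}
U=U_a=U_b=U_{ab}=0,\qquad U_{aa}=-n\gamma,\qquad U_{bb}=-n\tilde\gamma.
\end{equation}

\subsection{The Gronwall estimate}

Collect the first and second derivatives of $U$ into
\[
v=\begin{pmatrix}U_a\\U_b\end{pmatrix},\qquad
B=\frac1n\begin{pmatrix}U_{ab}&U_{aa}\\U_{bb}&U_{ab}\end{pmatrix}.
\]
The operator $\cL$ commutes with $\partial_a$ and $\partial_b$. Differentiating the first equation of \eqref{main} once, and then again, gives
\[
\cL v=Bv,\qquad\cL B=B^2+\frac1n\big(U_bB_a+U_aB_b\big).
\]
By \eqref{start}, the solution of $d\bar B/dt=\bar B^2$ with the same starting value as $B$ is
\[
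\bar B(t)=\frac1{1-t^2g}\begin{pmatrix}tg&-\gamma\\-\tilde\gamma&tg\end{pmatrix}.
\]
It is bounded by \eqref{det}. Put $R=n(B-\bar B)$. Since $B^2-\bar B^2=B(B-\bar B)+(B-\bar B)\bar B$, we obtain
\begin{equation}\label{linear}
\cL v=Bv,\qquad\cL R=BR+R\bar B+U_bB_a+U_aB_b.
\end{equation}

Regard $\Phi=(v,R)$ as a vector in $\mathbb R^6$. It vanishes at the starting point. The right sides of \eqref{linear} are linear in $\Phi$, with coefficients $B,\bar B,B_a,B_b$. Each component of $\Phi$ is a first or second derivative of $F$, plus a function of $t$. So \eqref{crude} gives
\[
|\cL\Phi|\le K(1+\|G\|^3)\,|\Phi|,\qquad\frac1n\sum_{i,j}|\partial_{ij}\Phi|^2\le K(1+\|G\|^6).
\]
Let $\psi=(1+|\Phi|^2)^2$. As a function of $\Phi$, its gradient has norm $4(1+|\Phi|^2)|\Phi|$ and its Hessian has norm at most $12(1+|\Phi|^2)$. By \eqref{chain},
\begin{equation}\label{psi}
\cL\psi\le K(1+\|G\|^6)\,\psi.
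\end{equation}
With \eqref{Gbound} and \eqref{heat}, this gives $\frac d{dt}\av\psi_t\le K\av\psi_t$. Since $\av\psi_0=1$, Gronwall's inequality yields
\begin{equation}\label{moment}
\av{|\Phi|^4}_t\le K,\qquad0\le t\le1.
\end{equation}

\subsection{Mean, variance and generating function}

Let $V(t)=-\log(1-t^2g)$, so that $V(0)=0$, $V(1)=\cV$ and $\bar B_{11}=V'/2$. By the definition of $R$,
\[
\frac1nU_{ab}=\frac12V'(t)+\frac1nR_{11}.
\]
Equations \eqref{heat}--\eqref{main} therefore give
\begin{equation}\label{final}
\frac d{dt}\av{\varphi(U)}_t=\frac12V'(t)\av{\varphi''(U)}_t
+\frac1n\av{\varphi'(U)U_aU_b+\varphi''(U)R_{11}}_t.
\end{equation}
By \eqref{moment} and the Cauchy--Schwarz inequality, the last term has modulus at most
\[
\frac Kn\,\av{|\varphi'(U)|^2+|\varphi''(U)|^2}_t^{1/2}.
\]
We make three choices of $\varphi$, recalling that $U$ starts at $0$ and ends at $f(H)-\cC$.

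The choice $\varphi(x)=x$ gives $|\av U_t|\le K/n$ for all $t\in[0,1]$. At $t=1$ this is the formula for the mean.

The choice $\varphi(x)=x^2$ gives
\[
\Big|\frac d{dt}\av{U^2}_t-V'(t)\Big|\le\frac Kn\big(1+\av{U^2}_t\big).
\]
By Gronwall's inequality $\av{U^2}_t\le K$. Integrating then gives $|\av{U^2}_1-\cV|\le K/n$. Together with the bound on the mean, this proves \eqref{meanvar}.

The choice $\varphi(x)=e^{\alpha x}$, with $|\alpha|\le A$, gives
\[
\Big|\frac d{dt}\Big(e^{-\alpha^2V(t)/2}\av{e^{\alpha U}}_t\Big)\Big|
\le\frac{K_A}n\,\av{e^{2(\operatorname{Re}\alpha)U}}_t^{1/2}.
\]
For imaginary $\alpha$ the last factor is $1$, and integrating proves \eqref{mgf}.

For other $\alpha$ we bound that factor by Gaussian concentration \cite[Theorem 5.5]{BLM}: if $h$ is an $L$-Lipschitz function of a standard real Gaussian vector, then $E[e^{\lambda(h-Eh)}]\le e^{\lambda^2L^2/2}$ for real $\lambda$. As a function of the $2mn$ standard real Gaussians that make up $W_t$, the variable $U$ has squared gradient $2tU_{ab}/n$, by \eqref{main}. This is at most $K$, by \eqref{crude} and \eqref{Gbound}. Since $|\av U_t|\le K$, the factor is at most $K_A$. This completes the proof in case (i).

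\section{Appendix C}

We now treat case (ii), with the normalisation of Appendix A. The bound on the spectra was used only through \eqref{det} and \eqref{Gbound}. Apart from the last paragraph of Appendix B, which is not needed for imaginary $\alpha$, the bound \eqref{Gbound} served only to pass from \eqref{psi} to \eqref{moment}. It therefore suffices to prove \eqref{det} and \eqref{moment} again.

The trace bounds give $q,r\le\kappa$. Keeping only the eigenvalues $\ge1/\kappa$ in \eqref{saddle} then gives $q,r\ge1/(2\kappa^2)$. Hence $\gamma\le q/r\le K$ and $\tilde\gamma\le r/q\le K$. By the Cauchy--Schwarz inequality,
\[
q^2\le\frac\kappa n\sum_i\frac{\xi_i}{(1+\xi_ir)^2}=\kappa(q-r\gamma).
\]
With $q\tilde\gamma\le r$, this gives $g\le1-q/\kappa$, and \eqref{det} follows.

In place of \eqref{Gbound} we show that at each time $t$ on the path,
\begin{equation}\label{tail}
\Pr(\|G\|>K)\le4e^{-n/(32\kappa)}.
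\end{equation}
This is enough. We always have $\|G\|\le\|\Sigma\|\le\kappa n$, so $|\Phi|\le Kn^3$ by \eqref{crude}. Since $\psi\ge1$, \eqref{psi} and \eqref{tail} give
\[
\frac d{dt}\av\psi_t\le K\av\psi_t+Kn^{18}e^{-n/(32\kappa)}\le K\av\psi_t,
\]
and \eqref{moment} follows as before.

To prove \eqref{tail}, discard the rows and columns on which $\Sigma$ vanishes, since $G$ vanishes there too. Then $G=(\Sigma^{-1}+N)^{-1}$. Put $\delta=1/\|G\|$, and assume $\delta\le1$, as otherwise there is nothing to prove. Choose a unit vector $u=(x,y)$ with $|(\Sigma^{-1}+N)u|=\delta$. Taking the real part of $u^\dagger(\Sigma^{-1}+N)u$ gives
\begin{equation}\label{quad}
x^\dagger C^{-1}x+y^\dagger D^{-1}y+a|x|^2+b|y|^2\le\delta.
\end{equation}
If $t\le1/2$, then $a,b\ge1/(4\kappa^2)$, so $\|G\|\le4\kappa^2$.

Suppose $t\ge1/2$. Let $I=\{i:\xi_i\ge1/\kappa\}$ and $J=\{j:\eta_j>8\kappa^2\}$. Then $|I|\ge n/\kappa$ and $|J|\le n/(8\kappa)$. By \eqref{quad} and $a\le\kappa$, each of $|(C^{-1}x)_I|$, $a|x|$ and $|y_{J^c}|$ is at most $K\sqrt\delta$. Restricting the inequality $|(C^{-1}+a)x+Wy|\le\delta$ to the rows in $I$, we get
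\begin{equation}\label{tall}
|W_{IJ}\,y_J|\le K(1+\|W\|)\sqrt\delta.
\end{equation}

We use the following standard bound \cite[Theorem II.13]{DS}. Take a $k\times l$ matrix of independent standard real Gaussians, with $k\ge l$, and let $\tau>0$. Its largest singular value exceeds $\sqrt k+\sqrt l+\tau$ with probability at most $e^{-\tau^2/2}$. Its smallest is below $\sqrt k-\sqrt l-\tau$ with probability at most $e^{-\tau^2/2}$.

Applied to $\operatorname{Re}W$ and $\operatorname{Im}W$ with $\tau=\sqrt n$, this gives $\|W\|\le K$ outside an event of probability at most $2e^{-n/2}$. If $J$ is nonempty, apply it also to the $|I|\times2|J|$ matrix $\sqrt{2n/t}\,(\operatorname{Re}W_{IJ},-\operatorname{Im}W_{IJ})$, with $\tau=\frac14\sqrt{n/\kappa}$. Outside an event of probability at most $e^{-n/(32\kappa)}$, every complex vector $z$ then satisfies
\[
|W_{IJ}z|\ge|\operatorname{Re}(W_{IJ}z)|\ge\frac{|z|}{8\sqrt\kappa}.
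\]
Off these events, \eqref{tall} and the bound on $y_{J^c}$ give $|y|\le K\sqrt\delta$. Exchanging rows and columns gives $|x|\le K\sqrt\delta$, outside one more event of probability at most $e^{-n/(32\kappa)}$. Since $|x|^2+|y|^2=1$, we conclude that $\delta\ge1/K$. This proves \eqref{tail} and completes the proof of the theorem.

\end{document}
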